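# PARETO SUBGRADIENTS WITHOUT STRICTLY POSITIVE FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

We ask whether the Brøndsted–Rockafellar theorem holds for the Pareto subdifferential itself, rather than the weak one, when the range has no strictly positive functional. Our functions are convex and lower semicontinuous in the order sense. They map a Banach space into a Banach space ordered by a closed normal cone with nonempty interior. The second section gives a positive answer for ranges containing a sufficiently large copy of $\ell_\infty$, and for every $\ell_\infty(\Gamma)$ and the self-adjoint part of every von Neumann algebra. The third section constructs an order complete range and a function of this kind which has no Pareto subgradient at any point.

**1. Preliminaries.** Throughout, $X$ is a real Banach space, and $Z\neq\{0\}$ is a real Banach space ordered by a closed, convex, pointed, normal cone $Z_+$ with nonempty interior. We write $z>0$ for $z\in Z_+\setminus\{0\}$. We fix $e\in\operatorname{Int}Z_+$ and use the equivalent norm $\|z\|=\inf\{t>0\mid -te\le z\le te\}$.

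A *state* is a positive linear functional $\mu$ with $\mu(e)=1$. For each $z$, some state satisfies $|\mu(z)|=\|z\|$. The order complete spaces $Z$ are the spaces $C(K)$ with $K$ compact and extremally disconnected.

As in [12], a function $f:X\to Z\cup\{+\infty\}$ is *lower semicontinuous* if, for every $t>0$, we have $f\ge f(y)-te$ near each $y\in\operatorname{dom}f$ and $f\ge te$ near each $y\notin\operatorname{dom}f$. For $Z=\ell_\infty(\Gamma)$ this requires uniformity in the coordinates. We denote by $\operatorname{Conv}(X,Z)$ the set of proper, convex, lower semicontinuous functions. Convexity gives

$$f(u+sh)-f(u)\le s\,(f(u+h)-f(u)),\qquad u\in\operatorname{dom}f,\ 0<s\le1. \tag{1}$$

In particular, every $f\in\operatorname{Conv}(X,Z)$ is bounded below on balls.

**Definition 1.1.** [12] Let $u\in\operatorname{dom}f$, $\varepsilon\in Z_+$ and $T\in\mathcal L(X,Z)$. Consider the vectors $Th-f(u+h)+f(u)-\varepsilon$, where $u+h\in\operatorname{dom}f$.

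1. $T\in\partial^\varepsilon_\le f(u)$ if all of them are $\le0$.
2. $T\in\partial^\varepsilon_{\not>}f(u)$, the *Pareto* $\varepsilon$-subdifferential, if none of them is $>0$.
3. $T\in w\partial^\varepsilon_{\not>}f(u)$, the *weak Pareto* $\varepsilon$-subdifferential, if none of them lies in $\operatorname{Int}Z_+$.

We omit $\varepsilon$ when it is $0$.

For real functions, Brøndsted and Rockafellar [3] showed that approximate subgradients are close to exact subgradients at nearby points. Henkel [9] gave a vector result of this type for $\varepsilon k^0$-subdifferentials. Stamate [12, Theorem 2.3] gave one for $w\partial_{\not>}f$, and deduced that its domain is dense in $\operatorname{dom}f$ when $Z$ is order complete. For $\partial_\le f$ there is an obstacle already with two criteria, since two lower semicontinuous convex functions need not have a common point of subdifferentiability (Phelps [10]). Vector variational principles such as [5] and [8] do produce efficient points, but by nonlinear perturbations.

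Our question is whether the letter $w$ can be removed from Stamate's conclusions. If some state is positive on all $z>0$, this is routine scalarization. To our knowledge the remaining case has not been studied, although it includes $\ell_\infty(\Gamma)$ for every uncountable set $\Gamma$ of criteria.

**Definition 1.2.**

1. $\kappa(Z)$ is the least cardinality of a family of states such that every $z>0$ has a positive value at some member of the family.
2. Let $d\ge1$. The space $Z$ has *property* $(P_d)$ if the following holds for every $X$. Whenever $f\in\operatorname{Conv}(X,Z)$, $u\in\operatorname{dom}f$, $T\in\mathcal L(X,Z)$, $\delta\ge0$ and $\lambda>0$ satisfy
$$Th\le f(u+h)-f(u)+\delta e\qquad\text{for }\|h\|\le\lambda, \tag{2}$$
and $L>d\delta/\lambda$, there exist $x\in\operatorname{dom}f$ and $T'\in\partial_{\not>}f(x)$ with $\|x-u\|<\lambda$ and $\|T'-T\|\le L$.

A countable family of states can be summed with positive weights, so $\kappa(Z)$ is either $1$ or uncountable. If $T\in\partial^\varepsilon_\le f(u)$, then (2) holds with $\delta=\|\varepsilon\|$ and every $\lambda$. Property $(P_d)$ also gives the density statement and a Pareto form of the Bishop–Phelps theorem [2].

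**Proposition 1.1.** *Suppose that $Z$ has $(P_d)$.*

1. *For every $f\in\operatorname{Conv}(X,Z)$, the domain of $\partial_{\not>}f$ is dense in $\operatorname{dom}f$.*
2. *If $C\subset X$ is nonempty, closed, bounded and convex, the operators $T'$ for which $T'(C)$ has a maximal element are norm dense in $\mathcal L(X,Z)$.*

**Proof.** 1. By lower semicontinuity, (2) holds with $T=0$, $\delta=1$ and all small $\lambda$.

2. Let $f=0$ on $C$ and $f=+\infty$ elsewhere. Given $T$, condition (2) holds with $\delta=\|T\|\operatorname{diam}C$ and arbitrarily large $\lambda$. □

Our main results are Theorem 2.2, a sufficient condition for $(P_d)$, and Theorem 3.1, where both conclusions of Proposition 1.1 fail for an order complete $Z$. We do not obtain a condition on $Z$ which is both necessary and sufficient.

**2. Pareto subgradients via families of states.** The plan is to find one point at which many independent scalarizations of $f$ are subdifferentiable. Each of them is then used to impose one linear constraint on the dominating directions.

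Call $q:Z\to\mathbb R$ *scalarizing* if it is increasing and $q(z+te)=q(z)+t$ for all $z$ and $t$. Put $q(+\infty)=+\infty$. If $g$ is lower semicontinuous, so is $q\circ g$. The use of such nonlinear functions is familiar from vector variational principles [8].

**Lemma 2.1.** *Let $g\in\operatorname{Conv}(X,Z)$, $u\in\operatorname{dom}g$, and let $q$ be scalarizing. Suppose that $q(g(y))\ge q(g(u))-\delta$ for $\|y-u\|\le\lambda$, and let $\sigma>\delta/\lambda$. Then there are $x\in\operatorname{dom}g$ and $r>0$ such that $\|x-u\|<\lambda$ and*

$$q(g(x+h))\ge q(g(x))-\sigma\|h\|\qquad\text{for }\|h\|\le r. \tag{3}$$

*If a state $\mu$ satisfies $\mu\ge q$ and $\mu(g(x))=q(g(x))$, then $\partial(\mu\circ g)(x)$ contains a functional of norm at most $\sigma$.*

**Proof.** Apply Ekeland's principle [4] to $q\circ g$ on the closed ball of centre $u$ and radius $\lambda$. It gives a minimizer $x$ of $q\circ g+\sigma\|\cdot-x\|$ on this ball, with $q(g(x))+\sigma\|x-u\|\le q(g(u))$. Thus $\|x-u\|\le\delta/\sigma<\lambda$, and (3) holds with $r=\lambda-\|x-u\|$.

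For $\mu$ as stated, the convex function $\mu\circ g+\sigma\|\cdot-x\|$ has a local, hence global, minimum at $x$. The scalar sum rule gives the required subgradient. □

We first record the standard case.

**Proposition 2.1.** *If $\kappa(Z)=1$, then $Z$ has $(P_1)$.*

**Proof.** Let $\varphi$ be a strictly positive state. Apply Lemma 2.1 with $g=f-T$, $q=\varphi$ and $\sigma=L$, to get $b\in\partial(\varphi\circ g)(x)$ with $\|b\|\le L$. The relation $b(h)e>g(x+h)-g(x)$ is impossible, as we see by applying $\varphi$. So $T'=T+b(\cdot)e$ works. □

**Remark 2.1.** This also settles separable $X$, for any $Z$. Fix $t>0$, and let $D_n$ consist of the $y\in\operatorname{dom}f$ such that $f\ge f(y)-te$ on the closed ball of centre $y$ and radius $1/n$. These sets cover $\operatorname{dom}f$, and $\|f(y)-f(y')\|\le t$ for $y,y'\in D_n$ with $\|y-y'\|\le1/n$. Hence $f(\operatorname{dom}f)$ is separable. So $f$ and $T$ take their finite values in a closed separable subspace $Z_0\ni e$, and $\kappa(Z_0)=1$.

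For the general case we recall Rosenthal's lemma [11, Lemma 1.1].

**Theorem 2.1.** *Let $(m_\gamma)_{\gamma\in\Gamma}$ be a uniformly bounded family of nonnegative, finitely additive measures on all subsets of an infinite set $\Gamma$. For every $\tau>0$ there is $I\subset\Gamma$ with $|I|=|\Gamma|$ and $m_\gamma(I\setminus\{\gamma\})<\tau$ for all $\gamma\in I$.*

We will use the following hypothesis.

$(H_d)$ *There are an infinite cardinal $\kappa\ge\kappa(Z)$ and a linear map $J_0:\ell_\infty(\kappa)\to Z$ with $\|a\|\le\|J_0a\|\le d\|a\|$ for all $a$.*

The map $J_0$ need not be positive, and $Z$ need not be a lattice.

**Lemma 2.2.** *Assume $(H_d)$ and let $d'>d$. There is a scalarizing function $q$ with the following property. For every $z_0\in Z$ there exist states $\mu_\xi$ $(\xi<\kappa)$ and $J\in\mathcal L(\ell_\infty(\kappa),Z)$ such that $\|J\|\le d'$ and*

$$\mu_\xi\ge q,\qquad \mu_\xi(z_0)=q(z_0),\qquad \mu_\xi(Ja)=a_\xi\quad\text{for all }\xi\text{ and }a.$$

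**Proof.** Choose $\tau\in(0,1)$ with $d/(1-\tau)\le d'$. For each unit vector $1_\gamma$, choose a state $\psi_\gamma$ with $|\psi_\gamma(J_01_\gamma)|\ge1$. Apply Theorem 2.1 to the variations of the finitely additive measures $\psi_\gamma\circ J_0$, and let $I$ be the resulting set. Define

$$R:Z\to\ell_\infty(I),\qquad Rz=(\psi_\gamma(z))_{\gamma\in I}.$$

This operator is positive and $Re=1$. On $\ell_\infty(I)\subset\ell_\infty(\kappa)$, the operator $RJ_0$ is the sum of a diagonal operator with entries of modulus at least $1$ and an operator of norm at most $\tau$. It is therefore invertible, and $J_1=J_0(RJ_0)^{-1}$ satisfies $RJ_1=\mathrm{id}$ and $\|J_1\|\le d'$.

Call a subset of $I$ *small* if its cardinality is less than $\kappa$. The function

$$q(z)=\sup\{t\in\mathbb R\mid \{i\in I\mid (Rz)_i<t\}\text{ is small}\}$$

is scalarizing. Given $z_0$, the decreasing sets $A_n=\{i\mid (Rz_0)_i<q(z_0)+1/n\}$ all have cardinality $\kappa$. By a recursion of length $\kappa$, choose pairwise distinct points $i(\xi,\zeta,n)\in A_n$ for $(\xi,\zeta,n)\in\kappa\times\kappa\times\mathbb N$. The sets

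$$I_\xi=\{i(\xi,\zeta,n)\mid\zeta<\kappa,\ n\in\mathbb N\}$$

are disjoint, and no $I_\xi\cap A_n$ is small. Hence, for each $\xi$, some ultrafilter $\mathcal U_\xi$ contains all the sets $I_\xi\cap A_n$ and the complements of all small sets.

Put $\mu_\xi(z)=\lim_{\mathcal U_\xi}Rz$. Since $\mathcal U_\xi$ contains no small set, $\mu_\xi\ge q$. Since it contains every $A_n$, we have $\mu_\xi(z_0)=q(z_0)$. Finally, let $Ja=J_1\tilde a$, where $\tilde a$ equals $a_\xi$ on $I_\xi$ and $0$ outside these sets. Then $\mu_\xi(Ja)=\lim_{\mathcal U_\xi}\tilde a=a_\xi$. □

**Lemma 2.3.** *Let $\kappa\ge\kappa(Z)$ be infinite, and let states $\mu_\xi$ $(\xi<\kappa)$ and $J\in\mathcal L(\ell_\infty(\kappa),Z)$ satisfy $\mu_\xi(Ja)=a_\xi$. Let $g\in\operatorname{Conv}(X,Z)$ and $x\in\operatorname{dom}g$. Suppose that $b_\xi\in\partial(\mu_\xi\circ g)(x)$ and $\|b_\xi\|\le\sigma$ for all $\xi$. Then, for every $\eta>0$, there is $S\in\partial_{\not>}g(x)$ with*

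$$\|S\|\le\|J\|(\sigma+\eta),\qquad \mu_0\circ S=b_0.$$

**Proof.** Let $(\varphi_\gamma)$ be a family of $\kappa(Z)$ states as in Definition 1.2. Each $\varphi_\gamma\circ g$ is proper, convex and lower semicontinuous, so it has a $(1/n)$-subgradient $b_{\gamma,n}$ at $x$ for every $n$.

The set $B$ of all functionals $\pm b_\xi$ and $\pm b_{\gamma,n}$ has cardinality at most $\kappa$. Put $v_0=0$, and let $(v_\xi)_{0<\xi<\kappa}$ list positive multiples of all members of $B$, each of norm at most $\eta$. Define

$$Sh=J\big((b_\xi(h)+v_\xi(h))_{\xi<\kappa}\big).$$

The two displayed properties in the statement are clear.

Suppose that $g(x+h)-g(x)\le Sh$. Applying $\mu_\xi$ gives

$$b_\xi(h)\le\mu_\xi(g(x+h)-g(x))\le b_\xi(h)+v_\xi(h).$$

So $v_\xi(h)\ge0$ for all $\xi$. Since $B$ is symmetric, all its members vanish at $h$. It follows that $Sh=0$, and hence $z=g(x)-g(x+h)\ge0$. Also

$$\varphi_\gamma(z)\le-b_{\gamma,n}(h)+\frac1n=\frac1n\qquad\text{for all }\gamma,n.$$

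Thus $\varphi_\gamma(z)=0$ for all $\gamma$, which forces $z=0$. We have shown that $g(x+h)-g(x)\le Sh$ implies equality. This means $S\in\partial_{\not>}g(x)$. □

**Theorem 2.2.** *If $Z$ satisfies $(H_d)$, then $Z$ has $(P_d)$.*

**Proof.** Assume (2) and put $g=f-T$. Choose $\sigma>\delta/\lambda$, $d'>d$ and $\eta>0$ with $d'(\sigma+\eta)\le L$. Take $q$ from Lemma 2.2. By (2), Lemma 2.1 applies and gives a point $x$ with $\|x-u\|<\lambda$.

Now take the states $\mu_\xi$ and the operator $J$ associated with $z_0=g(x)$. By Lemma 2.1, every $\mu_\xi\circ g$ has a subgradient of norm at most $\sigma$ at $x$. Lemma 2.3 gives $S\in\partial_{\not>}g(x)$ with $\|S\|\le L$, and we put $T'=T+S$. □

**Corollary 2.1.** *The self-adjoint part $Z$ of any von Neumann algebra, with $e=1$, has $(P_1)$. In particular this holds for $\ell_\infty(\Gamma)$, for $L_\infty$ of a localizable measure, and for the bounded self-adjoint operators on any Hilbert space.*

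**Proof.** Take a maximal family $(\varphi_\gamma)_{\gamma\in\Gamma}$ of normal states with pairwise orthogonal supports $p_\gamma$. Then $\sum p_\gamma=1$. If $z\ge0$ and all $\varphi_\gamma(z)=0$, then $p_\gamma zp_\gamma=0$, so $z^{1/2}p_\gamma=0$ for all $\gamma$ and $z=0$. Thus $\kappa(Z)\le|\Gamma|$.

If $\Gamma$ is finite, use Proposition 2.1. Otherwise the isometry $a\mapsto\sum a_\gamma p_\gamma$ gives $(H_1)$. □

For example, let any uniformly bounded family of continuous linear criteria be given on a nonempty closed bounded convex subset of a Banach space. After an arbitrarily and uniformly small linear change of the criteria, a Pareto optimal point exists. Neither compactness nor the Radon–Nikodým property is needed.

Stamate's theorem starts from a weak $\varepsilon$-subgradient and measures the perturbation through one positive functional. It too admits a Pareto conclusion, at the cost of a factor arbitrarily close to $1$.

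**Theorem 2.3.** *Assume $(H_d)$. Let $f\in\operatorname{Conv}(X,Z)$, $\varepsilon\in\operatorname{Int}Z_+$, $T\in w\partial^\varepsilon_{\not>}f(u)$, $\lambda>0$ and $\theta>1$. Then there are $x\in\operatorname{dom}f$, $T'\in\partial_{\not>}f(x)$ and a state $z^*$ such that*

$$\|x-u\|<\lambda,\qquad z^*\circ T'\in\partial(z^*\circ f)(x),\qquad \|z^*\circ(T'-T)\|\le\theta z^*(\varepsilon)/\lambda.$$

**Proof.** Put $g=f-T$. The convex set $g(\operatorname{dom}g)-g(u)+\varepsilon+Z_+$ misses $-\operatorname{Int}Z_+$. Separation gives a state $\mu$ with $\mu\circ g\ge\mu(g(u))-\mu(\varepsilon)$. Choose $c>0$ with $g\ge g(u)-ce$ on the ball of centre $u$ and radius $\lambda$. Then choose $t\in(0,1)$ so small that

$$\delta:=(1-t)\mu(\varepsilon)+tc<\theta(1-t)\mu(\varepsilon).$$

With $q$ from Lemma 2.2, apply Lemma 2.1 to the scalarizing function $q_t=(1-t)\mu+tq$ and to $\sigma=\theta(1-t)\mu(\varepsilon)/\lambda$. Let $x$ be the resulting point, and let $\mu_\xi$ and $J$ correspond to $z_0=g(x)$.

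The states $\nu_\xi=(1-t)\mu+t\mu_\xi$ dominate $q_t$ and agree with it at $g(x)$. So each $\nu_\xi\circ g$ has a subgradient $b_\xi$ at $x$ with $\|b_\xi\|\le\sigma$. The operator

$$J_ta=t^{-1}\big(Ja-(1-t)\mu(Ja)e\big)$$

satisfies $\nu_\xi(J_ta)=a_\xi$. Lemma 2.3 gives $S\in\partial_{\not>}g(x)$ with $\nu_0\circ S=b_0$. Take $T'=T+S$ and $z^*=\nu_0$, and note that $z^*(\varepsilon)\ge(1-t)\mu(\varepsilon)$. □

**Remark 2.2.** When $\kappa(Z)>1$, weak subgradients cannot in general be approximated by Pareto subgradients in operator norm. Take a state $\mu$, $X=\ker\mu$ and $f(x)=x$, so that $0\in w\partial_{\not>}f(0)$. Suppose that $T'\in\partial_{\not>}f(x)$ and $\|T'\|<1/2$.

The projection $Pz=z-\mu(z)e$ has norm at most $2$, so $\mathrm{id}-T'P$ is invertible on $Z$. Hence $(\mathrm{id}-T')(X)$ is a closed hyperplane, and it meets $Z_+$ only at $0$. A functional defining it has constant nonzero sign on the convex set $Z_+\setminus\{0\}$. This contradicts $\kappa(Z)>1$.

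For order complete ranges, self-similarity can replace $(H_d)$. We use two facts recalled in [12, Theorem 2.1 and Proposition 2.1] for such ranges. First, a continuous affine map can be inserted between a finite continuous concave map and a proper convex map above it. Second, $\partial^\varepsilon_\le g(x)\ne\emptyset$ for $g\in\operatorname{Conv}(X,Z)$, $x\in\operatorname{dom}g$ and $\varepsilon\in\operatorname{Int}Z_+$.

**Theorem 2.4.** *Let $K$ be compact and extremally disconnected, and suppose that every nonempty clopen subset of $K$ maps continuously onto $K$. Then $C(K)$, with $e=1$, has $(P_1)$.*

**Proof.** If $K$ has an isolated point, then $K$ is a singleton and Proposition 2.1 applies. So assume it has none. Choose $\sigma>\delta/\lambda$ and $\eta>0$ with $\sigma+2\eta\le L$. Apply Lemma 2.1 to $g=f-T$ and $q(z)=\min_Kz$, and put $G(h)=g(x+h)-g(x)$.

Let $t_n=\eta r/n$. Choose disjoint nonempty clopen sets $U_n$ on which $g(x)<q(g(x))+t_n$. Using (3) for $\|h\|\le r$ and (1) for larger $h$, we obtain

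$$G(h)\ge-(\sigma+\eta)\|h\|-t_n\quad\text{on }U_n.$$

The insertion theorem in $C(U_n)$ gives linear operators $B_n$ with $\|B_n\|\le\sigma+\eta$ and $B_nh\le G(h)+t_n$ on $U_n$. Extend $B_nh$ by zero outside $U_n$. Choose also $E_k\in\partial^{e/k}_\le g(x)$.

Fix a positive multiple, of norm at most $\eta$, of each of the operators $\pm B_k$ and $\pm E_k$. Let $(V_n)$ list these multiples, each infinitely often. Let $\pi_n:U_n\to K$ be continuous and onto. Bounded continuous functions on the open set $U=\bigcup U_n$ extend uniquely to its clopen closure. We may therefore define $S$, with $\|S\|\le L$, by

$$Sh=B_nh+(V_nh)\circ\pi_n\ \text{ on }U_n,\qquad Sh=0\ \text{ outside }\operatorname{cl}U.$$

If $G(h)\le Sh$, then $V_nh\ge-t_ne$ for every $n$. The repetitions and the two signs force $B_kh=E_kh=0$ for all $k$. So $Sh=0$ and $-e/k\le G(h)\le0$ for all $k$, whence $G(h)=Sh$. Thus $T+S\in\partial_{\not>}f(x)$. □

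**3. Functions without Pareto subgradients.** Both examples below have the same form. For a closed subspace $X$ of a space $Z=C(K)$, put

$$f(x)=-\sqrt x\ \text{ if }x\ge0,\qquad f(x)=+\infty\ \text{ otherwise}. \tag{4}$$

This function is convex, its domain is closed, and $\|f(x)-f(y)\|\le\|x-y\|^{1/2}$ on that domain. Hence $f\in\operatorname{Conv}(X,Z)$.

The first example shows that $\ell_\infty(\kappa)$ cannot be replaced by $c_0(\kappa)$ in Theorem 2.2.

**Proposition 3.1.** *Let $\Gamma$ be uncountable, $X=c_0(\Gamma)$ and $Z=c_0(\Gamma)\oplus\mathbb R1\subset\ell_\infty(\Gamma)$. Then the function (4) has no Pareto subgradient at any point.*

**Proof.** Let $x\ge0$ and $T\in\mathcal L(X,Z)$. Write $T=T_0+x^*(\cdot)1$, where $T_0$ acts on $c_0(\Gamma)$. Every functional on $c_0(\Gamma)$ has countable support. So there is a countable set $\Gamma_0$ containing the supports of $x$, of $x^*$, and of all rows of $T_0$ indexed by $\Gamma_0$. Then $T$ maps $Y=c_0(\Gamma\setminus\Gamma_0)$ into itself.

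Fix $\gamma\notin\Gamma_0$ and $\rho>0$ with $4\rho\|T\|^2<1$. The map $h\mapsto\rho1_\gamma+(Th)^2$ is a contraction of the closed ball of radius $2\rho$ in $Y$. Its fixed point satisfies $h\ge0$ and $\sqrt h\ge|Th|$, with strict inequality at $\gamma$. Since $x$ and $h$ have disjoint supports, $f(x+h)-f(x)=-\sqrt h<Th$. □

By Corollary 2.1, the same function has Pareto subgradients at a dense set of points of its domain when regarded as a map into the order complete space $\ell_\infty(\Gamma)$. We now show that order completeness alone is not enough.

Gaifman [6] gave the first compact space with the countable chain condition and no strictly positive measure. Our construction follows the idea, which we take from Argyros [1], of restricting the splitting of branches in a tree. We give each node its own scale in order to control operators as well as measures.

Put $r_1=1$ and

$$r_{n+1}=r_n+1+n^2r_n2^{r_n},\qquad S_n=\{r_n+1,\dots,r_{n+1}-1\},\qquad m_n=nr_n.$$

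Thus $|S_n|=nm_n2^{r_n}$. Make $\mathbb N=\{1,2,\dots\}$ a forest by declaring the numbers $r_i$ to be the roots and the elements of $S_n$ to be the successors of $n$.

Let $\Lambda$ be the set of infinite branches starting at a root, each regarded as a set of nodes. Let $[n]$ be the set of branches containing $n$. These sets form a base for a topology in which each $[r_i]$ is compact and metrizable. A branch meets $S_n$ in at most one point, and it does so only if it contains $n$.

Call $A\subset\Lambda$ *admissible* if all its branches have the same root and

$$\Big|S_n\cap\bigcup A\Big|\le m_n\qquad\text{for every }n.$$

A set is admissible exactly when all its finite subsets are. So the admissible sets form a compact subspace $\Omega$ of $\{0,1\}^\Lambda$, which contains all singletons.

A *condition* is a pair $(s,t)$ of disjoint finite subsets of $\Lambda$ with $s$ admissible. The nonempty sets

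$$V(s,t)=\{A\in\Omega\mid s\subset A,\ A\cap t=\emptyset\}$$

form a base of $\Omega$. For each condition, choose a finite union $W$ of sets $[n]$ which contains $s$, misses $t$, and lies in a single $[r_i]$. Call $(W,|s|)$ its *type*. There are countably many types. The *$n$-trace* of the condition is $\{1,\dots,r_n\}\cap\bigcup s$.

**Lemma 3.1.** *Let finitely many conditions $(s_l,t_l)$ have the same type and the same $n$-trace, and put $A=\bigcup_l s_l$. If $|S_n\cap\bigcup A|\le m_n$ and $|A|\le m_{n+1}$, then $A\in V(s_l,t_l)$ for every $l$.*

**Proof.** We have $A\subset W$, so the branches of $A$ have a common root and $A$ misses every $t_l$. For $j<n$, the set $S_j$ lies in $\{1,\dots,r_n\}$, so $S_j\cap\bigcup A=S_j\cap\bigcup s_l$ has at most $m_j$ elements. The case $j=n$ is assumed. For $j>n$ we have $|S_j\cap\bigcup A|\le|A|\le m_j$. □

Let $\pi:K\to\Omega$ be the Gleason cover [7]. Thus $K$ is compact and extremally disconnected, $\pi$ is continuous and onto, and every nonempty open subset of $K$ contains $\pi^{-1}(V)$ for some nonempty open $V\subset\Omega$.

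For $\alpha\in\Lambda$, let $u_\alpha$ be the characteristic function of the nonempty clopen set $K_\alpha=\{\omega\in K\mid\alpha\in\pi(\omega)\}$. Put

$$Z=C(K),\qquad X=\overline{\operatorname{span}}\{u_\alpha\mid\alpha\in\Lambda\}.$$

**Lemma 3.2.** *For every $T\in\mathcal L(X,Z)$ and every $i$, there is $\alpha\in[r_i]$ such that $Tu_\alpha\ge0$ on $K\setminus K_\alpha$.*

**Proof.** Suppose not. For each $\alpha\in[r_i]$ we then find $p_\alpha\in\mathbb N$ and a condition $(s_\alpha,t_\alpha)$ such that $\pi^{-1}(V(s_\alpha,t_\alpha))$ misses $K_\alpha$ and

$$Tu_\alpha<-1/p_\alpha\quad\text{on }\pi^{-1}(V(s_\alpha,t_\alpha)).$$

Since $s_\alpha\in V(s_\alpha,t_\alpha)$, we have $\alpha\notin s_\alpha$. Enlarging $t_\alpha$, we may assume that $\alpha\in t_\alpha$.

By Baire's theorem, there is a set $D\subset[r_i]$ whose closure contains some $[v]$, and on which $p_\alpha$ and the type have constant values $p$ and $(W,k)$. The open set $W$ misses $D$, because $\alpha\in t_\alpha$. Hence it misses $[v]$.

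Choose a node $n$ with $[n]\subset[v]$, $n\ge k$ and $n>p\|T\|$. For each $l\in S_n$, choose $\alpha_l\in D\cap[l]$. There are at most $2^{r_n}$ possible $n$-traces. So there is $F\subset S_n$ with $|F|=nm_n$ such that the conditions of the $\alpha_l$, $l\in F$, have the same $n$-trace.

Put $A=\bigcup_{l\in F}s_{\alpha_l}$. Since $A\subset W$, no branch of $A$ contains $n$, and so $S_n\cap\bigcup A=\emptyset$. Moreover,

$$|A|\le k|S_n|\le nr_{n+1}\le m_{n+1}.$$

By Lemma 3.1, $A$ belongs to $V(s_{\alpha_l},t_{\alpha_l})$ for every $l\in F$. Take $\omega\in\pi^{-1}(A)$ and put $y=\sum_{l\in F}u_{\alpha_l}$. Then

$$(Ty)(\omega)<-nm_n/p.$$

On the other hand, the branches $\alpha_l$ pass through distinct elements of $S_n$, so an admissible set contains at most $m_n$ of them. Thus $\|y\|\le m_n$. This gives $\|T\|>n/p$, a contradiction. □

**Theorem 3.1.** *The space $Z=C(K)$ is order complete, and $K$ has the countable chain condition. Nevertheless:*

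1. *The function (4) belongs to $\operatorname{Conv}(X,Z)$, and $\partial_{\not>}f(x)=\emptyset$ for every $x\in\operatorname{dom}f$.*
2. *Let $\iota:X\to Z$ be the inclusion and $C$ the closed unit ball of $X$. If $\|T'-\iota\|<1$, then $T'(C)$ has no maximal element.*

**Proof.** Order completeness holds because $K$ is extremally disconnected. Among uncountably many conditions, infinitely many have the same type $(W,k)$. Fix $n\ge2k+1$. Two of these conditions have the same $n$-trace, and Lemma 3.1 shows that their open sets meet. Hence $\Omega$, and therefore $K$, has the countable chain condition.

The sets $O_i=\bigcup_{\alpha\in[r_i]}K_\alpha$ are pairwise disjoint. Each $u_\alpha$ vanishes outside one of them, so

$$\lim_{i\to\infty}\ \sup_{O_i}|x|=0\qquad\text{for every }x\in X. \tag{5}$$

1. Let $x\ge0$ and $T\in\mathcal L(X,Z)$. Choose $\rho>0$ with $3\rho\|T\|<1$. By (5), there is $i$ with $x\le\rho^2$ on $O_i$. Take $\alpha\in[r_i]$ from Lemma 3.2 and put $h=3\rho^2u_\alpha$. On $K_\alpha$ we have

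$$\sqrt{x+h}-\sqrt x=\frac{3\rho^2}{\sqrt{x+h}+\sqrt x}\ge\rho>3\rho^2\|T\|\ge-Th.$$

Outside $K_\alpha$ we have $\sqrt{x+h}=\sqrt x$ and $Th\ge0$. Therefore $Th>f(x+h)-f(x)$, and $T\notin\partial_{\not>}f(x)$.

2. Let $x\in C$, and choose $i$ with $|x|\le1/2$ on $O_i$. Apply Lemma 3.2 to $T=T'-\iota$. The function $T'u_\alpha=u_\alpha+Tu_\alpha$ is positive on $K_\alpha$ and nonnegative elsewhere. Thus $x+u_\alpha/2\in C$ and $T'(x+u_\alpha/2)>T'x$. □

This function satisfies all the hypotheses of the density corollary in [12]. So the letter $w$ cannot be removed from that corollary in general, whereas it can be removed for every range covered by Theorem 2.2, Corollary 2.1 or Theorem 2.4.
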